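\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LP}{\mathit{LP}}
\newcommand{\hrho}{\hat\rho}

\begin{document}

\title{A Constant-Factor Approximation for Minimum Vehicle Routing\\ with Unit-Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Requests in a metric space must be visited during time windows that all have the same length, by vehicles that may start and stop anywhere at any time. We give a deterministic polynomial-time algorithm that services every request with a number of vehicles within an absolute constant factor of the minimum. The optimal fleet may have any size, and the metric may be directed. The guarantee holds against the set-covering linear program, whose integrality gap is therefore constant for this problem. As a consequence, on undirected graphs we can route $O(k)$ vehicles to collect at least as much profit as the best $k$ vehicles.
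\end{abstract}

\section{Introduction}

Frederickson and Wittman \cite{FW11} studied how few vehicles can service a set of requests when each request has a time window of unit length. Their problem is \emph{unrooted}: there is no depot, and no restriction on when a vehicle begins or ends its work. They gave an algorithm that uses six vehicles, provided that the metric is a tree and that one vehicle would have been enough. In this paper we remove both assumptions. We give a constant-factor approximation for every fleet size and every metric, including directed metrics.

Several special arrangements of the windows are well understood. With windows of length zero, the problem is solved exactly by network flow \cite{DF}, a method that has been used to size taxi fleets \cite{Vazifeh}. When all windows coincide, we are covering a metric with paths of bounded length, and a constant ratio for undirected metrics is given in \cite{AHL}. When each window opens at the travel time from a common depot, we have regret-bounded vehicle routing. Friggstad and Swamy \cite{FS} found the first constant ratio for that problem on undirected metrics, and Christalla and Traub \cite{CT} obtain ratio 23 on directed metrics. These two results are the closest to ours. It is also shown in \cite{FS} that a ratio below 2 is NP-hard to achieve, and that a constant ratio on directed metrics implies one for the Asymmetric Traveling Salesman Problem (ATSP).

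For unit windows in arbitrary position, the best ratio we know of in the literature is $O(\log n)$ for $n$ requests. It comes from greedy set cover with a constant-factor algorithm for a single vehicle. Such an algorithm is given in \cite{FW12} for undirected graphs, and the same reduction applies to directed graphs with the orienteering algorithm of Zhao and Xiao \cite{ZX}.

In regret-bounded routing, a vehicle that falls behind never catches up, so it is enough to bound the total delay of all vehicles. With arbitrary windows, a vehicle can fall behind and recover any number of times. What matters then is how much delay occurs at once, where two events count as simultaneous if no vehicle can attend both with time to spare. There are exponentially many maximal sets of such events, and each gives a different ATSP cost function. We construct one tour that is cheap for all of them.

In Section~\ref{sec:fronts}, we define these cost functions and show that such a tour yields a small fleet. In Section~\ref{sec:times}, a local search assigns one time to each request so that a fractional tour is cheap for every one of the functions. In Section~\ref{sec:weights}, the dual of a capacitated linear program moves the delays from arcs to vertices while preserving this property. These two steps contain the main new ideas. In Section~\ref{sec:connect}, we round the fractional tour by adapting the algorithm of Svensson \cite{Svensson} for node-weighted ATSP.

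Section~\ref{sec:fleet} proves the main result, Theorem~\ref{thm:main}. It also treats point-to-point rides with a common limit on waiting time, and gives ratio $O(1+\log L)$ when window lengths differ by a factor of at most $L$. Section~\ref{sec:profit} turns to the other problem of \cite{FW11}, and shows that on undirected graphs $O(k)$ vehicles can be routed to collect the full optimal profit of $k$. Our constants are large, and we have not tried to reduce them. We make no claim for the general rooted problem, which contains routing from a depot with a common deadline \cite{NR}.

\section{Expansion, Fronts, and Load}
\label{sec:fronts}

The input is a set $V$ of $n$ requests, a window $[r_v,r_v+1]$ for each, and travel times $d(u,v)\ge0$. All numbers are rational. We assume $d(v,v)=0$ and the triangle inequality, but not symmetry. A \emph{point} is a pair $(v,t)$ of a request and a time. A \emph{schedule} is a sequence of points $(v_i,t_i)$ with $t_i+d(v_i,v_{i+1})\le t_{i+1}$. It is a \emph{service run} if every $t_i$ lies in the window of $v_i$. The \emph{Minimum Vehicle Problem} asks for the fewest runs that service all requests. Let $\OPT$ be this number. Let $\LP\le\OPT$ be the least total weight that can be put on runs so that each request lies on runs of total weight at least 1.

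We begin by moving to the \emph{grid} of multiples of $1/n$. For $u\ne v$, replace $d(u,v)$ by $(\lfloor n\,d(u,v)\rfloor+1)/n$. This preserves the triangle inequality and increases travel times, so schedules for the new metric are schedules for the old one. Conversely, an old run through distinct requests becomes a new schedule when its $i$th time $t_i$ is replaced by $(\lfloor nt_i\rfloor+i)/n\in[t_i,t_i+1]$. Through Section~\ref{sec:connect}, $d$ is the new metric, while $\LP$ refers to the original instance.

The \emph{delay} from $p=(u,s)$ to $q=(v,t)$ is
\[
\rho(p,q)=\max\{0,\ s+d(u,v)-t\}.
\]
Delay satisfies the triangle inequality and generalizes the regret distance of \cite{FS}. Our graphs have points as vertices, together with a \emph{root} $o$. Arcs between points are \emph{inner} arcs, and the others are \emph{root} arcs. Let $\hrho=\min\{\rho,1\}$ on inner arcs and $\hrho=1$ on root arcs. For a circulation $x\ge0$, let $|x|$ be the flow through the root and $x(\delta^-(S))$ the flow entering $S$. Closed walks and Eulerian multigraphs are treated as integral circulations.

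A \emph{front} is a function $g:V\to\mathbb R$ with $g(v)\le g(u)+d(u,v)$ for all $u,v$. Adding a constant to a front gives a front. The \emph{height} of a point is $h_g(v,t)=t-g(v)$, and we omit $g$ when it is understood. Heights can fall only through delay:
\begin{equation}\label{eq:fall}
h_g(q)\ge h_g(p)-\rho(p,q).
\end{equation}
For $L>0$, write $(u,s)\prec_L(v,t)$ if $s+L+d(u,v)\le t$. This is a strict partial order, and $p\prec_L q$ implies $h_g(q)\ge h_g(p)+L$ for every front. A finite nonempty set $A$ of points defines the front
\[
g_A(v)=\min_{(u,s)\in A}\bigl(s+d(u,v)\bigr).
\]
For this front, the points of $A$ have height at least 0, and a point $q$ has height at least $L$ exactly when $p\prec_L q$ for some $p\in A$.

If $\mu$ assigns nonnegative weights to points, let $\|\mu\|_L$ be the supremum, over all fronts, of the weight of the points with heights in $[0,L)$. By the last paragraph, a finite set fits in such a zone exactly when it is an antichain of $\prec_L$. Thus, when $\mu$ has finite support, we can find $\|\mu\|_L$ and a front $g_A$ attaining it by computing a maximum-weight antichain, which takes polynomial time \cite{GLS}. For every front, the points with heights in an interval of constant length have weight $O(\|\mu\|_1)$.

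Now fix a front $g$. For a point $a$, let $\psi_a$ be the number in $[-3,3]$ nearest to $h_g(a)$, and let $w_a=3-|\psi_a|$. Put $w_o=0$. Define
\[
\ell_g(a,b)=\hrho(a,b)\min\{w_a,w_b\}+|\psi_a-\psi_b|,
\qquad \ell_g(a,o)=\ell_g(o,a)=w_a,
\]
and $\ell_g(x)=\sum_e x_e\ell_g(e)$. The \emph{load} of $x$ is the supremum of $\ell_g(x)$ over all fronts.

\begin{lemma}\label{lem:load}
Fix a front $g$.
\begin{enumerate}
\item[(a)] Every arc $(a,b)$ has $\ell_g(a,b)\ge|w_a-w_b|$ and $\ell_g(a,b)\ge\hrho(a,b)\max\{w_a,w_b\}$. For every point $c$, $\ell_g(a,b)\le\ell_g(a,c)+\ell_g(c,b)$.
\item[(b)] Every circulation has $\ell_g(x)\le12|x|+5\sum x_e\rho(e)$, where the sum is over the inner arcs $e=(a,b)$ with $h(a)>-3$ and $h(b)<3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two bounds in (a) follow from $|w_a-w_b|\le|\psi_a-\psi_b|$, as does the third when $a$ or $b$ is the root. For points $a$ and $b$, let $\xi=\max\{0,\min\{w_a,w_b\}-w_c\}$. Going through $c$ lowers the first term of $\ell_g$ by at most $\xi$, since $\hrho\le1$ obeys the triangle inequality. It raises the second term by at least $2\xi$, since $\psi_c$ is at distance at least $\xi$ from the interval between $\psi_a$ and $\psi_b$.

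In (b), root arcs contribute at most $6|x|$. By conservation, $\sum x_e(\psi_b-\psi_a)\le6|x|$ over the inner arcs. Hence $\sum x_e|\psi_a-\psi_b|$ is at most $6|x|$ plus twice the total decrease of $\psi$. Only the arcs named in (b) can decrease $\psi$, each by at most $\rho(e)$. Only those arcs have a nonzero first term, and it is at most $3\rho(e)$.
\end{proof}

The next lemma explains our interest in load. It cuts a walk after each unit of delay, as in \cite{FS}, and undoes the expansion of windows with shifted copies, as in \cite{FW11}.

\begin{lemma}\label{lem:chain}
Suppose a closed walk through the root has load at most $N$, and all its points $(v,t)$ have $|t-r_v|\le3$. Then in polynomial time we can find at most $7N$ runs that service its requests.
\end{lemma}

\begin{proof}
Delete the visits to the root, and cut what remains greedily into maximal \emph{pieces} of total delay less than 1. Postpone each point by the delay accumulated in its piece. Each piece is now a schedule. Say that $Q$ precedes $Q'$ if $\mathrm{last}(Q)\prec_1\mathrm{first}(Q')$, using the times before postponement. Because each piece has delay less than 1, this is a strict partial order, and the pieces of a chain concatenate into a schedule.

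Consider an antichain. Let $A$ be the set of last points of its pieces, and let $g=g_A+1$. Each of its pieces $Q$ has $h(\mathrm{first}(Q))<0$ and $h(\mathrm{last}(Q))\ge-1$. Extend $Q$ by the arc that follows it. If the extended piece has a point with $|h|>2$, then $\psi$ varies by at least 1 along it. Otherwise $w\ge1$ at all its points, and it either ends with a root arc or has $\hrho$-length at least 1. In every case it contributes at least 1 to $\ell_g$. The extended pieces use disjoint parts of the walk, so the antichain has at most $N$ pieces.

By Dilworth's theorem, at most $N$ chains cover the pieces, and bipartite matching finds them. The resulting schedules visit each request $v$ during $[r_v-3,r_v+4]$. Shift each schedule by $-3,-2,\ldots,3$, and let each copy keep the visits that fall inside their windows.
\end{proof}

We will use three known results.
\begin{enumerate}
\item[(F1)] \cite{STV,TV} Suppose nonnegative arc costs satisfy the triangle inequality, and a circulation sends at least one unit into every nonempty proper subset of the vertices. Then a tour of all vertices costing at most $\alpha=23$ times as much as the circulation can be found in polynomial time.
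\item[(F2)] \cite{Frank,Jackson} At any nonisolated vertex $c$ of an Eulerian directed multigraph, some arcs $(a,c)$ and $(c,b)$ can be \emph{split off}, that is, replaced by $(a,b)$, without changing the minimum cut between any two vertices other than $c$.
\item[(F3)] \cite[Lemma 7]{TV} Suppose a directed graph is strongly connected, and so is the subgraph induced by each member of a laminar family. Then there is a path from any vertex to any other that enters each member at most once.
\end{enumerate}

\section{Choosing a Time for Each Request}
\label{sec:times}

We start from a time-indexed relaxation, of the kind used for latency problems in \cite{CS}. Take all points $(v,t)$ with $t$ on the grid and $r_v\le t\le r_v+2$. Include all root arcs, and all arcs of zero delay between points of different requests. Find a circulation $x$ that minimizes $|x|$ subject to
\begin{equation}\label{eq:lp}
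x(\delta^-(S))\ge1\quad\text{for every set $S$ of points that contains all points of some request.}
\end{equation}
Minimum cuts separate these constraints, so this takes polynomial time. Let $\kappa=|x|$. Every original run gives a cycle through the root, and so $1\le\kappa\le\LP$. Time increases strictly along inner arcs. Thus $x$ decomposes into paths from root to root of total weight $\kappa$, and $\sum_e x_e$ is polynomial in $n$.

Heights never fall along these paths. For a front $f$ and an inner arc $e=(p,q)$, let $\Delta_f(e)=\min\{1,h_f(q)-h_f(p)\}$. If $a$ is either end of $e$, then $2^{-|h_f(a)|}\Delta_f(e)\le2\int_{h_f(p)}^{h_f(q)}2^{-|s|}\,ds$. The integral over the whole line is less than 3. Summing along each path gives
\begin{equation}\label{eq:kernel}
\sum_{e\text{ inner}}\ \sum_{a\text{ an end of }e}x_e\,2^{-|h_f(a)|}\Delta_f(e)\le12\kappa
\qquad\text{for every front $f$.}
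\end{equation}
This says that moving the points near a single front onto that front creates little delay. We need a system of fronts that passes near every point, and between which the flow seldom has to change.

A \emph{marking} is a family of grid-valued fronts, each \emph{active} at some set of requests. If $f$ is active at $v$, we call the point $(v,f(v))$ a \emph{mark}, and we also say that $f$ is active at every point of $v$. We require the times of the marks of each request to form a doubly infinite sequence with consecutive gaps in $[1,2)$. For an inner arc $e$, let $\varepsilon_f(e)=\Delta_f(e)$ if $f$ is active at both ends, and let $\varepsilon_f(e)=1$ otherwise. For each inner arc $e$, each end $p=(v,t)$ of $e$, and each $f$ active at $p$, place the \emph{term}
\[
x_e\,2^{-|h_f(p)|}\,\varepsilon_f(e)
\]
on the mark $(v,f(v))$. Let $\mu$ be the resulting weights, and call their total the \emph{energy}. Because marks are at least 1 apart, the energy is at most $8\sum_e x_e$.

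Algorithm MARK lowers the energy by local search. Let $M=100$. Begin with the constant integer fronts, active everywhere. In each step, find a grid-valued front $g$ for which the marks with heights in $[0,M)$ weigh at least $\|\mu\|_M-1$. For each grid value $\theta\in[0,M)$, consider the following move, in which heights are measured from $g$.
\begin{enumerate}
\item Delete every mark with height in $[\theta-M,\theta+M]$, by making its front inactive at its request.
\item Add the fronts $g+\theta+j$, for integers $|j|<M$, active everywhere.
\item Add the two \emph{outer} fronts $g+\theta\pm M$. The upper one is active at $v$ unless it is \emph{blocked} by an old mark of $v$ with height in $(\theta+M,\theta+M+1)$. The lower one is active unless it is blocked by an old mark with height in $(\theta-M-1,\theta-M)$.
\end{enumerate}
Added fronts count as new members of the family. The first surviving mark above $\theta+M$ has height less than $\theta+M+2$, and similarly below, so all gaps remain in $[1,2)$. Compute the energy before and after each move to within 1. If some move lowers the computed energy by at least 3, make it and take another step. Otherwise stop.

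\begin{lemma}\label{lem:mark}
Algorithm MARK runs in polynomial time and ends with $\|\mu\|_M=O(\kappa)$.
\end{lemma}

\begin{proof}
Each move lowers the true energy by at least 1, so there are polynomially many. The list of moves describes the marking. For the stated accuracy we need only the terms with $|h_f(p)|=O(\log n)$, with coefficients rounded to $O(\log n)$ bits. Thus each step takes polynomial time.

Let $\Lambda=\|\mu\|_M$ at the start of a step, and choose $\theta$ uniformly at random. It suffices to show that the expected change in energy is at most $-\Lambda/2+O(\kappa)$.

All marks with heights in $[0,M)$ are deleted, which removes terms totaling at least $\Lambda-1$. The terms of new fronts $f$ with $\varepsilon_f(e)=\Delta_f(e)$ total at most $12(2M+1)\kappa$, by \eqref{eq:kernel}. Any other increase occurs at an arc $e$ with ends $p$ and $q$, in either order, in one of two ways.
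\begin{enumerate}
\item[(i)] An old front $f$ with $\varepsilon_f(e)<1$ is deleted at $p$ but not at $q$. Its term at $q$ grows by at most $x_e2^{-|h_f(q)|}\le2x_e2^{-|h_f(p)|}$.
\item[(ii)] We have $\Delta_g(e)<1$, and an outer front $b$ is active at $q$ but not at $p$. Then some old front $f$ blocks $b$ at $p$ and does not block it at $q$. Since $|h_b(q)-h_f(p)|<2$, the term of $b$ at $q$ is at most $4x_e2^{-|h_f(p)|}$.
\end{enumerate}

Fix $e$, $p$, and an old front $f$ active at $p$. There are three events to consider, one of type (i) and two of type (ii). We claim that each has probability at most $\varepsilon_f(e)/M+\Delta_g(e)$. This is trivial if $\Delta_g(e)=1$. If $\varepsilon_f(e)=1$, then (i) cannot occur, and $f$ blocks a given outer front at $p$ with probability at most $1/M$. In the remaining case $f$ is active at both ends. The height of its mark is $f-g=h_g-h_f$, which differs between the two ends by at most $\varepsilon_f(e)+\Delta_g(e)$. Each event requires $\theta$ to lie in a certain interval but not in the translate of that interval by this difference. The difference is on the grid, and the claim follows.

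The expected increase from (i) and (ii) is therefore at most
\[
\frac{10}{M}\sum x_e2^{-|h_f(p)|}\varepsilon_f(e)\ +\ 10\sum x_e2^{-|h_f(p)|}\Delta_g(e),
\]
where we need only sum over triples $(e,p,f)$ whose mark has height in $[-2M,3M)$. The first sum is at most $5\Lambda$. In the second, let $j$ be the floor of the height of the mark. Different marks of a request give different values of $j$, and $2^{-|h_f(p)|}\le2\cdot2^{-|h_{g+j}(p)|}$. Applying \eqref{eq:kernel} to the $5M$ fronts $g+j$ bounds the second sum by $120M\kappa$. In all, the expected change is at most $-\Lambda+50\Lambda/M+O(\kappa)=-\Lambda/2+O(\kappa)$.
\end{proof}

\begin{lemma}\label{lem:times}
In polynomial time we can choose one point $(v,\tau_v)$ for each request, with $|\tau_v-r_v|\le2$, and a circulation of load $O(\kappa)$ on these points and the root. The circulation sends at least one unit into every nonempty set of the points, and its inner arcs have delay at most 1.
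\end{lemma}

\begin{proof}
Move each point $(v,t)$ to the last mark of $v$ at or before time $t$, and let $\tilde x$ be the image of $x$. Consider an inner arc $e=(p,q)$, and let $f$ be the front of the mark to which $p$ moves. The image of $e$ has delay less than 2, because $p$ moves earlier and $q$ moves by less than 2. Suppose that $\varepsilon_f(e)<1$. Then $f$ is active at $q$, and $h_f(q)\ge h_f(p)\ge0$. Thus $q$ moves by at most $h_f(q)$, while $p$ moves by exactly $h_f(p)$, and the new delay is at most $\varepsilon_f(e)$. In both cases the new delay is at most $2\varepsilon_f(e)$.

Since $0\le h_f(p)<2$, the product of $x_e$ and this delay is at most 8 times the term of $(e,p,f)$, which lies on the new tail of the arc. The arcs in Lemma~\ref{lem:load}(b) have tails with heights in $(-3,5)$, by \eqref{eq:fall}. So $\tilde x$ has load at most $12\kappa+40\|\mu\|_M=O(\kappa)$.

The points of $v$ move to at most four marks, with times in $(r_v-2,r_v+2]$. Suppose each of these marks lay in a set of points with inflow less than $1/4$. The preimage of the union of those sets would violate \eqref{eq:lp}. Hence some mark has minimum cut at least $1/4$ from the root, and we choose it as $(v,\tau_v)$.

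Take $4\tilde x$ and eliminate the unchosen points one at a time. For each pair of arcs $(a,c),(c,b)$ at such a point $c$, split off the largest amount that keeps the minimum cut from the root to every chosen point at least 1. Minimum cut computations give this amount. Splitting never increases a cut, so each pair need be treated only once. By (F2), applied after clearing denominators, no flow through $c$ remains. By Lemma~\ref{lem:load}(a), the load does not increase. Finally, replace every inner arc $(a,b)$ of delay greater than 1 by $(a,o)$ and $(o,b)$. This at most doubles the load and reduces the inflow of no set of points.
\end{proof}

\section{Moving Delays from Arcs to Points}
\label{sec:weights}

From now on, $x$ is the circulation of Lemma~\ref{lem:times}, and we identify each request with its chosen point. Let $\lambda\ge1$, with $\lambda=O(\kappa)$, bound the load of $x$. Rounding $x$ directly might select many arcs of large delay near one front. We will adjust the times so that the delay of each arc in use is bounded by weights on its ends. It will then matter little which arcs are selected. The use of a laminar dual and the contraction of its sets follow \cite{STV,TV}. The capacities below are what allow us to control the dual near every front.

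For $v\in V$, let $m_v=1/n+\sum_{e\in\delta^-(v)}x_e\hrho(e)$. By Lemma~\ref{lem:load}(a), $\sum_v m_vw_v\le3+\lambda$ for every front. On the inner arcs used by $x$ and on all root arcs, find a circulation $y$ that minimizes $\sum_e y_e\hrho(e)$ subject to
\[
y(\delta^-(S))\ge1-m(S)\quad(\emptyset\ne S\subseteq V),
\qquad y_e\le2x_e\quad(e\text{ inner}).
\]
The root arcs make this program feasible. Its dual has variables $z_S\ge0$ for the sets, $\sigma_e\ge0$ for the capacities, and potentials $\pi$ with $\pi_o=0$. Put $\sigma_e=0$ on root arcs, and let $Z(e)$ be the sum of $z_S$ over the sets that $e$ enters. The dual constraints are
\begin{equation}\label{eq:dual}
Z(e)\le\hrho(e)+\sigma_e+\pi_b-\pi_a\qquad\text{for each arc }e=(a,b).
\end{equation}
The ellipsoid method finds $y$ and an optimal dual solution with polynomial support \cite{GLS}. Equality holds in \eqref{eq:dual} when $y_e>0$. The constraints for $(v,o)$ and $(o,v)$ say that $\pi_v\le1$ and $\sum_{S\ni v}z_S\le1+\pi_v$. Therefore
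\begin{equation}\label{eq:bounded}
|\pi_v|\le1\qquad\text{and}\qquad\sum_{S\ni v}z_S\le2.
\end{equation}

Let $\mathcal L$ be the family of sets with $z_S>0$. The \emph{blocks} are the connected components of the hypergraph $(V,\mathcal L)$, and block $B$ has weight $\gamma_B=\sum_{S\subseteq B}z_S$. For the analysis we may assume that $\mathcal L$ is laminar. Indeed, if two sets intersect and neither contains the other, we can move equal amounts of dual value from them to their intersection and union. This preserves feasibility, the objective, $\pi$, the blocks, and their weights. The process ends, since after clearing denominators each move increases the bounded integer $\sum_S z_S|S|^2$. Every block of positive weight now belongs to $\mathcal L$, and every other block is a single point. Each $S\in\mathcal L$ has $y(\delta^-(S))=1-m(S)$.

The following lemma tests the dual constraints against the cutoff function $w$, in the manner of a Caccioppoli inequality, once with $x$ and once with $y$.

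\begin{lemma}\label{lem:dual}
For every front, $\sum_S z_S\max_{v\in S}w_v\le10\lambda$, and the root arcs contribute at most $6\lambda$ to $\ell_g(y)$.
\end{lemma}

\begin{proof}
Call the two quantities $\Gamma$ and $\Gamma_0$. Write each arc as $e=(a,b)$, and let $\Sigma=\sum_e x_e\sigma_ew_b$. For any circulation $\phi$, conservation gives
\begin{equation}\label{eq:parts}
\sum_e\phi_ew_b(\pi_b-\pi_a)=\sum_e\phi_e\pi_a(w_a-w_b).
\end{equation}
For $0\le s<\max_{v\in S}w_v$, at least one unit of $x$ enters $\{v\in S:w_v>s\}$. Integrating over $s$,
\[
\max_{v\in S}w_v\le\sum_{e\in\delta^-(S)}x_ew_b+\sum_{e\text{ inside }S}x_e|w_a-w_b|.
\]
Multiply by $z_S$ and sum. Using \eqref{eq:dual}, \eqref{eq:bounded}, \eqref{eq:parts}, and Lemma~\ref{lem:load}(a),
\[
\Gamma\le\sum_e x_ew_bZ(e)+2\lambda
\le\sum_e x_ew_b\hrho(e)+\Sigma+\sum_e x_e\pi_a(w_a-w_b)+2\lambda
\le\Sigma+4\lambda.
\]
On the other hand, at most one unit of $y$ enters each member of $\mathcal L$, so
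\[
\Gamma\ge\sum_e y_ew_bZ(e)=\sum_e y_e\bigl(w_b\hrho(e)+w_b\sigma_e+\pi_a(w_a-w_b)\bigr).
\]
On inner arcs $y_e\le2x_e$, with equality when $\sigma_e>0$. These arcs therefore contribute at least $2\Sigma-2\lambda$. An arc $(o,b)$ contributes $y_ew_b$. An arc $(a,o)$ with $y_e>0$ has $\pi_a=1$ and contributes $y_ew_a$. Thus $2\Sigma-2\lambda+\Gamma_0\le\Gamma\le\Sigma+4\lambda$. It follows that $\Sigma+\Gamma_0\le6\lambda$ and $\Gamma\le10\lambda$.
\end{proof}

Applying the lemma to shifts of a front, we obtain:
\begin{equation}\label{eq:thin}
\text{the sets that meet a height interval of constant length have total dual value }O(\lambda).
\end{equation}
Let $y^+$ be $y$ with $m_v$ units added to $(o,v)$ and $(v,o)$ for every $v$. Then $y^+$ has load $O(\lambda)$. It sends at least one unit into every nonempty subset of $V$, and exactly one unit into each member of $\mathcal L$.

Define new times $\tau'_v=\tau_v-\pi_v$, and write $\rho'$ and $h'$ for delays and heights under these times. Note that $|\tau'_v-r_v|\le3$ and $|h'-h|\le1$. The inner arcs used by $y$ have $\hrho=\rho$, so equality in \eqref{eq:dual} gives
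\begin{equation}\label{eq:retime}
\rho'(e)\le Z(e)\le2\qquad\text{for every inner arc with }y_e>0.
\end{equation}

\begin{lemma}\label{lem:block}
For any points $a,b$ of a block $B$, there is a path from $a$ to $b$ inside $B$, on arcs used by $y$, that enters each member of $\mathcal L$ at most once. In particular $\rho'(a,b)\le\gamma_B$. In polynomial time we can find a tour of $B$ with $\rho'$-length at most $4\alpha\gamma_B$.
\end{lemma}

\begin{proof}
We may assume $|B|\ge2$, so that $B\in\mathcal L$. If $S\in\mathcal L$ and $\emptyset\ne U\subsetneq S$, then $y(\delta^-(U))\ge1-m(U)>1-m(S)=y(\delta^-(S))$. Hence $y$ uses an arc from $S\setminus U$ to $U$, and $S$ is strongly connected in the support of $y$. Now (F3) gives the path, and \eqref{eq:retime} bounds its delay by $\gamma_B$.

Let $I_v$ be the flow of $y^+$ that enters $B$ at $v$, and $E_v$ the flow that leaves $B$ from $v$. Both sum to 1 over $B$. Keep the flow inside $B$, and add $E_aI_b$ units from $a$ to $b$ for all $a,b\in B$. This is a circulation on $B$. The kept flow has $\rho'$-cost at most $\sum_{S\subseteq B}z_S\,y(\delta^-(S))\le\gamma_B$, and the added flow also costs at most $\gamma_B$.

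Let $\emptyset\ne U\subsetneq B$. At least one unit of $y^+$ enters $U$, and at least one unit leaves $B\setminus U$. So the new circulation sends at least
\[
\max\{1-I(U),\,E(U)\}+(1-E(U))\,I(U)
\]
into $U$. This is at least $1/2$ if $E(U)\ge1/2$, and at least $1-I(U)/2\ge1/2$ otherwise. Double the circulation and apply (F1).
\end{proof}

Call a block \emph{large} if $\gamma_B>1/2$, and \emph{small} otherwise. Let $y^\circ$ be obtained from $y^+$ by merging all large blocks into the root.

\begin{lemma}\label{lem:large}
Under the times $\tau$, the circulation $y^\circ$ has load $O(\lambda)$, and in polynomial time we can find a closed walk of load $O(\lambda)$ through the root and all points of the large blocks.
\end{lemma}

\begin{proof}
Fix a front. Call a large block \emph{relevant} if it has a point with $h>-3$ and a point with $h<3$. We claim that in a relevant block, the members of $\mathcal L$ having a point with $|h'|\le7$ have total dual value at least $1/2$. This is clear if $|h'|\le5$ throughout the block. Otherwise Lemma~\ref{lem:block} gives a path on which $h'$ descends across $[4,5]$ or across $[-5,-4]$. Consider the arcs that descend over some part of that interval. By \eqref{eq:fall} and \eqref{eq:retime}, their heads have $|h'|\le7$ and their values $Z(e)$ total at least 1. No set is entered twice, so the claim holds. By \eqref{eq:thin}, there are $O(\lambda)$ relevant blocks.

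When an end $b$ of an arc is merged into the root, the value of $\ell_g$ on the arc grows by at most $w_b\le3$, and $w_b=0$ unless the block of $b$ is relevant. One unit enters and one unit leaves each large block. Thus $\ell_g(y^\circ)=O(\lambda)$.

For a large block $B$, merge all of $V\setminus B$ into the root in $y^+$. The result has $\hrho$-cost at most $2m(B)+2\le4$. By (F1) we find a tour of $B\cup\{o\}$ with $\hrho$-length at most $4\alpha$. An inner arc lowers $\psi$ by at most $6\hrho$, so $\psi$ has variation $O(1)$ on this tour, and the tour contributes $O(1)$ to $\ell_g$. It contributes nothing unless $B$ is relevant. Concatenate these tours.
\end{proof}

Choose a representative in each small block, and let $X$ be the set of representatives, at their times $\tau'$. For $a\in X$, let $\gamma_a\le1/2$ be the weight of its block. Call an arc $(a,b)$ between points of $X$ \emph{cheap} if $\rho'(a,b)\le\gamma_a+2\gamma_b$. Let $y^*$ be obtained from $y^\circ$ by contracting each small block to its representative.

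\begin{lemma}\label{lem:small}
Under the times $\tau'$, we have $\|\gamma\|_1=O(\lambda)$. All inner arcs used by $y^*$ are cheap. At least one unit of $y^*$ enters each nonempty subset of $X$, and exactly one unit enters each point of positive weight. In polynomial time, all but $O(\lambda)$ of the flow through the root can be divided into \emph{links}, which are paths $a,o,b$ with $a\prec_1b$.
\end{lemma}

\begin{proof}
Heights $h'$ within a small block differ by at most $1/2$, so \eqref{eq:thin} bounds $\|\gamma\|_1$. An arc used by $y$ from block $A$ to block $B$ has $\rho'\le\gamma_B$. By Lemma~\ref{lem:block}, moving its ends to the representatives adds at most $\gamma_A+\gamma_B$. The inflow statements are inherited from $y^+$.

To find the links, return to $y^\circ$ and the times $\tau$. Compute a maximum fractional matching of the flow on arcs $(a,o)$ with the flow on arcs $(o,b)$, allowing the pairs with $a\prec_4b$. By the max-flow min-cut theorem, the unmatched amount is
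\[
\sum_{a\in A}y^\circ_{(a,o)}-\sum_{b\in A'}y^\circ_{(o,b)}
\]
for some set $A$, where $A'$ is the set of allowed partners of points of $A$. If $A$ is nonempty, take the front $g=g_A+2$. Then $h\ge-2$ on $A$, and $A'$ consists of the points with $h\ge2$. Let $\chi_a$ be the number in $[0,1]$ nearest to $h(a)+3$. We have $\chi=1$ on $A$ and $\chi\le w$ outside $A'$, and $|\chi_a-\chi_b|\le|\psi_a-\psi_b|$. By conservation,
\[
\sum_{a\in A}y^\circ_{(a,o)}
\le\sum_b y^\circ_{(o,b)}\chi_b+\sum_{(a,b)\text{ inner}}y^\circ_{(a,b)}(\chi_b-\chi_a)
\le\sum_{b\in A'}y^\circ_{(o,b)}+\ell_g(y^\circ).
\]
So $O(\lambda)$ units are unmatched. A matched pair has at least four units of spare time. Changing to the times $\tau'$ uses at most two of them, and moving to the representatives uses at most one.
\end{proof}

\section{Connecting the Points}
\label{sec:connect}

In this section we use only the times $\tau'$, and we drop the primes. We will find a connected Eulerian multigraph of load $O(\lambda)$ on $X\cup\{o\}$. The rounding in Lemma~\ref{lem:cover}, the restarts, and the merging rule are adapted from Svensson \cite{Svensson}. His analysis bounds total cost. To bound load, we attach suitable sets to the root once their weight reaches 1, so that every cost is charged to points of nearby height.

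Give each $a\in X$ the \emph{weight} $W_a=\gamma_a+1/n$. Then $\|W\|_1=O(\lambda)$. A set or subgraph is \emph{heavy} if its points weigh at least 1 in total, and \emph{light} otherwise. Call a set \emph{strong} if the cheap arcs inside it make it strongly connected. A simple path in a strong set $U$ has delay at most $3W(U)$, so heights in $U$ differ by at most that much. The \emph{cost} of a multiset $K$ of cheap arcs is $c(K)=\sum_{(a,b)\in K}\gamma_b$. If $K$ is Eulerian, its total delay is at most $3c(K)$. A \emph{root loop} at a set is a pair of arcs $(o,a),(a,o)$ for some point $a$ of the set.

\begin{lemma}\label{lem:loops}
One root loop at each of several disjoint heavy strong sets gives total load $O(\lambda)$.
\end{lemma}

\begin{proof}
Fix a front. A loop at $a$ contributes at most 6, and contributes nothing unless $|h(a)|<3$. In that case we claim that its set has weight at least $1/3$ at heights in $[-6,6]$. This is clear if $|h|\le4$ throughout the set. Otherwise a simple path of cheap arcs in the set descends across $[3,4]$ or across $[-4,-3]$. The arcs that descend over part of this interval have total delay at least 1, so their ends weigh at least $1/3$. These ends have $|h|\le6$, because a cheap arc has delay at most $3/2$. The bound $\|W\|_1=O(\lambda)$ completes the proof.
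\end{proof}

\begin{lemma}\label{lem:cover}
Given disjoint strong sets $U_1,\ldots,U_j\subseteq X$, we can find in polynomial time an Eulerian multiset $F$ of cheap arcs and root arcs that enters every $U_i$ and has load $O(\lambda)$. Every component $K$ of $F$ that avoids the root is light and has $c(K)\le2W(K)$.
\end{lemma}

\begin{proof}
In $y^*$, route each link through a new vertex of its own in place of the root. The flow through the root is now $O(\lambda)$, and at least one unit still enters each $U_i$. For each $i$ in turn, decompose the flow on the arcs with an end in $U_i$ into cycles inside $U_i$ and passages that enter $U_i$, stay inside it, and leave. Select passages of total weight 1. Remove their flow inside $U_i$, and redirect their first arcs into a new vertex $s_i$ and their last arcs out of it.

By integrality of flows, we can find an integral circulation on the same arcs in which the flow through each vertex is rounded up or down. Exactly one arc enters $s_i$ and one leaves it. Restore all arcs to their original ends, and for each $i$ join these two arcs by a simple path of cheap arcs in $U_i$. Regard each link from $a$ to $b$ as an inner arc of zero delay. We obtain an Eulerian multiset $F_0$ with $|F_0|=O(\lambda)$, in which each point with $\gamma_a>0$ has in-degree at most 2. For any front, the cheap arcs in the sum of Lemma~\ref{lem:load}(b) have both ends at heights in $[-5,5]$. Their total delay is at most 6 times the weight at those heights. Thus $F_0$ has load $O(\lambda)$.

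Now send the links through the root again. A link has $h(b)\ge h(a)+1$, so $|\psi_a-\psi_b|$ is at least $\min\{1,w_a\}$ and at least $\min\{1,w_b\}$. Hence $w_a+w_b\le6|\psi_a-\psi_b|$, and the load grows by a factor of at most 6. The arc that entered $s_i$ now enters $U_i$. Finally, add a root loop at each heavy component that avoids the root, and apply Lemma~\ref{lem:loops}. The cost bound follows from the bound on in-degrees.
\end{proof}

A \emph{cluster} is a connected Eulerian multigraph $H$ of cheap arcs such that $c(H)\le4W(H)$, and $\rho(a,b)\le15$ for all points $a,b$ of $H$. A single point is a cluster. A \emph{clustering} is a set of clusters whose vertex sets partition $X$. Its \emph{potential} is $\sum_H W(H)^2$, which is at most $(n+1)^2$.

\begin{lemma}\label{lem:improve}
Let $H$ be a light cluster in a clustering. Suppose we are given vertex-disjoint, light, connected Eulerian multigraphs $K$ of cheap arcs, each with $c(K)\le2W(K)$. Suppose each of them meets $H$ and meets no cluster of greater weight, and that together they weigh more than $20W(H)$. Then in polynomial time we can find a clustering whose potential is larger by at least $1/n^2$.
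\end{lemma}

\begin{proof}
Let $N$ be the set of points of the given multigraphs. Every cluster that meets $N$ weighs less than $W(N)/20$. Put these clusters, other than $H$, into groups, closing a group as soon as its overlap with $N$ weighs more than $W(N)/5$. There are at most five groups, and each has overlap at most $W(N)/4$. Let $P$ be a group of greatest total weight, or the empty group if there is none. Let $H^*$ be the union of $H$, the clusters of $P$, and the given multigraphs. It is connected and Eulerian.

The overlap of $H$ and $P$ with $N$ weighs at most $W(N)/2$, so $W(H^*)\ge W(H)+W(P)+W(N)/2$. Therefore
\[
c(H^*)\le4W(H)+4W(P)+2W(N)\le4W(H^*).
\]
Any two points of $H^*$ lie in a strong set that is a union of at most five light sets, so the delay between them is at most 15. Thus $H^*$ is a cluster. Remove all old clusters that meet $N$, add $H^*$, and make each uncovered point a cluster by itself. The removed clusters weigh at most $5W(H^*)$ in total and less than $W(H^*)/20$ each. The potential rises by at least $\frac34W(H^*)^2\ge1/n^2$.
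\end{proof}

Algorithm CONNECT begins with the clustering into single points. Given a clustering, it numbers the light clusters $H_1,H_2,\ldots$ in order of nonincreasing weight. It lets $J$ be the multigraph on $X\cup\{o\}$ consisting of all the clusters and a root loop at each heavy cluster. A connected subgraph has \emph{index} 0 if it meets the component of the current $J$ that contains the root. Otherwise its index is the least $i$ for which it meets $H_i$. While $J$ is disconnected, the algorithm performs the following round.
\begin{enumerate}
\item Apply Lemma~\ref{lem:cover} to the components of $J$ that avoid the root, obtaining $F$. Discard every component of $F$ whose vertices all lie in one component of $J$.
\item If for some $i\ge1$ the components of $F$ of index $i$ weigh more than $20W(H_i)$ in total, apply Lemma~\ref{lem:improve} and start over with the new clustering.
\item Starting with $Y=\emptyset$, repeat the following. Let $C$ be the component of $J\cup F\cup Y$ with the largest index, say $i$. If $i\ge1$, $C$ is light, and some cycle of cheap arcs with cost at most $40W(H_i)$ has points both inside and outside $C$, then add the cycle to $Y$ and label it $i$. Otherwise go to step 4.
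\item Add to $J$ the arcs of $F\cup Y$ that lie in $C$. If $i\ge1$ and $C$ is heavy, also add a root loop at $C$.
\end{enumerate}

\begin{lemma}\label{lem:connect}
Algorithm CONNECT finds in polynomial time a connected Eulerian multigraph on $X\cup\{o\}$ of load $O(\lambda)$.
\end{lemma}

\begin{proof}
The potential allows only $O(n^4)$ restarts. The cycles of step 3 are found by shortest paths, and each one joins two components. In step 4, $C$ contains at least two components of $J$, because $F$ enters every component that avoids the root. Thus there are at most $n$ rounds between restarts. Only Eulerian multisets are added to $J$.

Consider the rounds after the last restart. The root loops at heavy clusters and those of step 4 are attached to disjoint heavy strong sets, so they have load $O(\lambda)$. Components of $F$ of index 0 are added to $J$ only when $C$ has index 0. Then $C$ is the whole graph and the round is the last, so these components also have load $O(\lambda)$. We charge the remaining additions to the light clusters. Fix $i\ge1$.

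First, at most one cycle labeled $i$ is ever added to $J$. Such a cycle joins the component of $H_i$ to a component of smaller index. So no other cycle receives label $i$ in the same round, and if the cycle is added to $J$, none receives it in a later round.

Second, components of $F$ of index $i$ are added to $J$ in at most one round. Consider the first such round, and let $j\le i$ be the index of its final component $C$, which contains $H_i$. If $j=0$ or $C$ is heavy, then $H_i$ is connected to the root afterward, and index $i$ never occurs again. Otherwise no cycle of cheap arcs with cost at most $40W(H_j)$ has points both inside and outside $C$. Suppose a component $K$ of index $i$ survived steps 1 and 2 of a later round. It meets $C$, and it also has a point outside $C$, since $C$ now lies within one component of $J$. Being connected and Eulerian, $K$ contains a cycle with points on both sides. That cycle costs at most $2W(K)\le40W(H_i)\le40W(H_j)$, a contradiction.

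For a cluster $H$, let $J_H$ consist of $H$ and, if $H=H_i$, the added cycle labeled $i$ and the added components of index $i$. Then $J_H$ is Eulerian, avoids the root, and has cost at most $84W(H)$. Each of those components is light and meets $H$. The cycle has delay at most 120 and meets a light strong set containing $H$. Consequently, for every front, the heights in $J_H$ differ by $O(1)$. By Lemma~\ref{lem:load}(b), $\ell_g(J_H)\le15c(J_H)=O(W(H))$. Moreover $\ell_g(J_H)=0$ unless $J_H$ has a point with $h>-3$ and a point with $h<3$, in which case all of $H$ has $|h|=O(1)$. The clusters are disjoint, so $\sum_H\ell_g(J_H)=O(\|W\|_1)=O(\lambda)$.
\end{proof}

\section{Minimum Vehicle Problem on Any Metric}
\label{sec:fleet}

Algorithm FLEET puts the steps together. It solves the relaxation \eqref{eq:lp}, runs MARK, and chooses times by Lemma~\ref{lem:times}. It then computes the blocks and builds two closed walks. The first is the walk of Lemma~\ref{lem:large} through the large blocks. For the second, it runs CONNECT, attaches at each representative the tour of its block from Lemma~\ref{lem:block}, and takes an Euler tour. It converts both walks into service runs by Lemma~\ref{lem:chain}.

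\begin{theorem}\label{thm:main}
For the unrooted Minimum Vehicle Problem with unit-time windows on any directed or undirected metric, algorithm FLEET runs in deterministic polynomial time and services all requests with $O(\LP)$ runs. It is therefore a constant-factor approximation, and $\OPT=O(\LP)$.
\end{theorem}

\begin{proof}
The first walk has load $O(\lambda)$ under the times $\tau$. Under the times $\tau'$, the tour attached at $a\in X$ has delay at most $4\alpha\gamma_a\le2\alpha$. By Lemma~\ref{lem:load}(b) and \eqref{eq:fall}, it contributes at most $20\alpha\gamma_a$ to $\ell_g$, and contributes nothing unless $a$ has height within $3+2\alpha$ of zero. Since $\|\gamma\|_1=O(\lambda)$, these tours together have load $O(\lambda)$. By Lemma~\ref{lem:connect}, so does the second walk.

Every request $v$ lies on one of the walks, and all times used for $v$ are within 3 of $r_v$. Lemma~\ref{lem:chain} gives $O(\lambda)$ runs, and $\lambda=O(\kappa)=O(\LP)$. Each step takes polynomial time. The multigraphs have polynomial size, since the total inner flow is polynomial throughout and no root arc carries more flow than the load.
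\end{proof}

Directed metrics let us treat requests that take time and end somewhere else. Suppose request $v$ is a \emph{ride} from $a_v$ to $b_v$ in a metric $D$, lasting $T_v\ge D(a_v,b_v)$. A vehicle performs one ride at a time, without interruption, and the window restricts when the ride begins. Ordinary service times are the case $a_v=b_v$.

\begin{corollary}
The unrooted Minimum Vehicle Problem for rides has a constant-factor approximation when all windows have the same positive length. When the lengths lie in $[1,L]$, it has an $O(1+\log L)$-approximation.
\end{corollary}

\begin{proof}
For $u\ne v$, put $d(u,v)=T_u+D(b_u,a_v)$. The assumption on $T_v$ gives the triangle inequality, so Theorem~\ref{thm:main} applies after scaling time. For unequal lengths, treat the requests with lengths in $[2^j,2^{j+1})$ separately for each $j$. Expand their windows to $[r_v,r_v+2^{j+1}]$ and find $O(\OPT)$ runs. Each request is serviced in its original window either by its run or by a copy of that run shifted $2^j$ earlier.
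\end{proof}

\section{Multivehicle Problem with Extra Vehicles}
\label{sec:profit}

In the Multivehicle Routing Problem of \cite{FW11}, there are $k\le n$ vehicles, and we maximize the profit of the requests serviced. We allow any nonnegative integer profits $p_v$. The algorithm of \cite{FW11} collects a constant fraction of the optimum. Because Theorem~\ref{thm:main} is measured against $\LP$, we can collect all of it with a larger fleet.

We need a $\beta$-approximation for one vehicle with arbitrary nonnegative profits. On undirected graphs, \cite{FW12} gives a constant ratio for unit profits. To handle general profits, scale the largest to $2n$, round down, and replace each request by that many copies. This loses at most a further factor of 2.

\begin{theorem}
Suppose a polynomial-time $\beta$-approximation is available for one unrooted vehicle with unit-time windows and arbitrary nonnegative profits on the given metric. Then in polynomial time we can find $O(\beta k)$ runs that collect at least as much profit as any $k$ runs. On undirected graphs, $O(k)$ such runs can be found.
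\end{theorem}

\begin{proof}
We use approximate separation, as in \cite{CV}. For an integer target $T$, consider the following system in the variables $q_v$ and $\nu\ge0$:
\[
0\le q_v\le p_v,\qquad \beta k\nu+\sum_v(p_v-q_v)\le T-\tfrac12,\qquad q(R)\le\nu\ \text{ for every run }R.
\]
Run the ellipsoid method, using the $\beta$-approximation to look for violated run constraints. If it reaches a point where no violation of any constraint is found, then $q(R)\le\beta\nu$ for every run, and any $k$ runs collect less than $T$. Otherwise it produces polynomially many runs that make the system infeasible. By duality, we can then weight those runs with total weight at most $\beta k$ so that $\sum_v p_v\min\{1,c_v\}>T-\frac12$, where $c_v$ is the weight of the runs servicing $v$. Binary search gives such weights for some $T$ that is at least the optimal profit of $k$ runs.

The requests with $c_v\ge1/2$ form an instance with $\LP\le2\beta k$, and FLEET services all of them with $O(\beta k)$ runs. In addition, draw $\lceil2\beta k\rceil$ runs independently, with probabilities proportional to their weights. A request with $c_v<1/2$ is serviced with probability at least $1-e^{-2c_v}\ge c_v$. The expected profit exceeds $T-\frac12$, and the method of conditional expectations achieves this deterministically. Since profits are integers, we collect at least $T$.
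\end{proof}

\end{document}
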